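# Universal Bayes optimality under sparsity: attaining the oracle risk when the noise and its dependence are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multiple testing rule is asymptotically Bayes optimal under sparsity (ABOS) if its risk is asymptotically equal to that of the Bayes oracle. We show that this can be achieved without a model for the noise. There are $m$ tests and $n$ replicates, and $n$ may be as small as a multiple of $\log m$. Within a replicate the noise is an unknown stationary process, which need not be Gaussian, mixing or ergodic. We find the exact asymptotic risk of the oracle that knows the noise law, the sparsity and the effect distribution, and that uses all the data for each decision. We then construct one rule that attains this risk while knowing only how the noise is centered. For $n\asymp\log m$ the risk is determined by a Kullback–Leibler divergence, no smoothness is needed, and each test may have its own random nuisance parameter. For $n\gg\log m$ and regular noise it is determined by a conditional Fisher information. The main tool is a finite-sample oracle inequality for a new FDR controlling rule.

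**Keywords and phrases:** Asymptotic optimality, Bayes risk, dependence, empirical Bayes, false discovery rate, two groups model.

## 1. Introduction

In large-scale testing, control of an error rate does not tell us whether a rule makes good use of the data. A stricter requirement is that its expected number of errors match that of the Bayes oracle. Bogdan et al. [5] proved that the Benjamini–Hochberg procedure (BH, [4]) has this property in a sparse normal mixture, and called it asymptotic Bayes optimality under sparsity (ABOS). Other known noise densities are treated in [19], and a sharp minimax theory is given in [1].

Frommlet and Bogdan [8] brought the sample size $n$ into this theory. They keep the distribution $\nu$ of the effects fixed and let the proportion $p$ of signals decrease. For $p\propto m^{-\beta}$ they show that nontrivial inference begins at $n\asymp\log m$, the *verge of detectability*. They also show that BH at level $n^{-1/2}$ is ABOS from there on, for independent normal noise with known variance.

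Their discussion leaves two questions open. The first concerns estimated variances and non-normal noise, where they expect an extension when $\log m=o(n^{1/3})$. The second concerns dependence. There the oracle uses the other tests to reduce the noise, and they ask when an empirical Bayes method can keep up with it.

Existing work addresses parts of these questions. Calibration of $t$-tests is accurate for $\log m=o(n^{1/3})$, or $o(n^{1/2})$ with the bootstrap [7, 18]. The gain from Gaussian dependence is quantified, through detection boundaries and rates, in [11, 16]. Ghosh and Chakrabarti [10] prove ABOS against the full oracle for a known Gaussian one-factor covariance. For independent tests, Arias-Castro and Chen [2] reach the first-order boundary in generalized Gaussian models with a distribution-free rule. Ignatiadis and Roquain [15] match oracle power for independent normal data with inverse chi-square variances.

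We treat both questions together, with no parametric model. To describe the result, let the noise in each replicate be a stationary process with law $P$, mean zero and finite variance. Let $P_\mu$ be its law after $\mu$ is added to a single coordinate, and let $J(\mu)=D(P_\mu\|P)$ be the Kullback–Leibler divergence. If $-2\log p/n\to C>0$, then for all but countably many $C$ the oracle risk is
$$R_{opt}=mp\,\big(\nu\{\mu:J(\mu)<C/2\}+o(1)\big).$$
One rule, depending only on $m$ and $n$, attains this risk for every such $P$ and every $\nu$. For regular noise the same rule is ABOS when $C=0$. In contrast, rules based on $t$-statistics fail to be ABOS at the verge even for independent normal noise.

At the verge our rule estimates neither a likelihood nor a tail probability. It uses most replicates to sort the hypotheses into $m^{o(1)}$ cells, according to empirical moments in a window around each one. A signal that the oracle can find falls into a cell containing almost no true nulls. Because there are few cells, an inefficient test on the remaining $o(n)$ replicates suffices to recognize such cells.

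Several ingredients are known. Classification by empirical distributions underlies universal testing [13, 25] and universal outlier testing [9, 17], which study error exponents. Competing with all sliding-window rules is the principle of universal denoising [24], where the channel is known. Sample splitting was used to gain power in multiple testing in [20]. Our safeguard against strong dependence is a one-sided form of the shift test of Harris [12].

Section 2 gives the model and the oracle risk. Section 3 presents the rule and the main theorem, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. The Bayes oracle under general noise

### 2.1. Statistical model

We observe
$$X_{ji}=\mu_i+\xi_{ji},\qquad 1\le j\le n,\quad 1\le i\le m,$$
and test $H_{0i}:\mu_i=0$. Thus rows are replicates and columns are tests. The means are i.i.d. and independent of the noise. Each is zero with probability $1-p$ and otherwise has law $\nu$, where $\nu(\{0\})=0$.

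Each noise row is the restriction of a process indexed by $\mathbb Z$. The noise is called **homogeneous** if the rows are i.i.d. with a stationary law $P$ on $\mathbb R^{\mathbb Z}$. This is the main case.

To allow nuisance parameters we use a slightly larger model. Let $\omega=(\omega_i)_{i\in\mathbb Z}$ be unobserved i.i.d. elements of a standard Borel space. Given $\omega$, the rows are i.i.d. with law $P_\omega$. We require $P_{\theta\omega}=P_\omega\circ\theta^{-1}$, where $(\theta x)_i=x_{i+1}$. An example is $\xi_{ji}=\sigma_i\zeta_{ji}$, with i.i.d. scales $\omega_i=\sigma_i>0$ and homogeneous noise $\zeta$. The noise model and $\nu$ do not change with $m$.

Let $V$ be the number of false rejections and $W$ the number of missed signals. The risk is $R=E(V+W)$. Its minimum over all functions of the data matrix is $R_{opt}$. The minimizing rule, the Bayes oracle, knows $p$, $\nu$ and the noise model, but not the realized $\omega$.

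### 2.2. Asymptotic framework and the risk of the Bayes oracle

Limits are taken as $m\to\infty$. We write $Qg=\int g\,dQ$ and
$$s=mp,\qquad v=n/p^2,\qquad \tau=\sqrt{\log v/n}.$$

**Assumption (A):** $\liminf mp>0$, $p\le m^{-\beta}$ for some $\beta>0$, $\log n=O(\log m)$, and $-2\log p/n\to C\in[0,\infty)$.

Let $P_{\omega,\mu}$ be obtained from $P_\omega$ by adding $\mu$ to coordinate $0$. Regard $P_\omega$ as a random element of the weakly compact space of probability measures on $[-\infty,\infty]^{\mathbb Z}$, and let $\mathcal Q$ be the support of its law. Put
$$J(\omega,\mu)=\inf_{Q\in\mathcal Q}D(P_{\omega,\mu}\|Q).$$
For homogeneous noise this is $J(\mu)=D(P_\mu\|P)$. In probabilities involving $J$, the effect $\mu$ has law $\nu$ and is independent of $\omega$.

Throughout, a **polynomial** means a polynomial in finitely many of the variables $\tanh x_i$. Such functions are bounded and have bounded derivatives. For homogeneous noise define, following the variational definition of Huber [14],
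$$I=\sup_{g\text{ polynomial}}\{2P\partial_0g-\operatorname{Var}_Pg\}\in(0,\infty],\qquad \partial_0=\partial/\partial x_0 .$$
If there is a score $\dot\ell\in L^2(P)$ with $P\partial_0g=P(g\dot\ell)$ for all polynomials, then $I=P\dot\ell^2$, because polynomials are dense in $L^2(P)$. So $I$ is the Fisher information for the location of one coordinate given all the others.

**Assumption (B):**

* If $C>0$, then $\Pr(J=C/2)=0<\Pr(J<C/2)$. In addition, let $\omega^{(d)}$ be obtained by independently resampling $\omega_{-d},\dots,\omega_d$. For almost every $(\omega,\mu)$ and every $y>J(\omega,\mu)$ there is a $d$ with
$$\Pr\big(D(P_{\omega,\mu}\|P_{\omega^{(d)}})<y\mid\omega,\mu\big)>0.\tag{2.1}$$
* If $C=0$, the noise is homogeneous, $I<\infty$, and $J(\mu)\sim I\mu^2/2$ as $\mu\to0$. Near zero $\nu$ has a bounded density $\rho$, whose one-sided limits exist and satisfy $\bar\rho:=\rho(0^-)+\rho(0^+)>0$.

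Condition (2.1) is a prior mass condition of the kind introduced by Schwartz [21]. It holds automatically for homogeneous noise.

The last assumption says that the noise is centered in a known sense. We express this through tests $\phi_{l,u}:\mathbb R^l\to\{0,1\}$, $l\ge1$, $0<u<1$, called **pilot tests**. They are applied to one column at a time and may be very inefficient.

**Assumption (C):** There are $\kappa>0$ and a finite measurable $B(\omega)$ such that, for almost every $\omega$ and whenever $\log(2/u)\le\kappa l$:

* applied to coordinate $0$ of $l$ rows drawn from $P_{\omega,\mu}$, the test $\phi_{l,u}$ rejects with probability at most $u$ if $\mu=0$, and with probability at least $1-u$ if $|\mu|\ge B(\omega)\sqrt{\log(2/u)/l}$;
* given $\omega$, the variables $\phi_{l,u}(\xi_{1i},\dots,\xi_{li})$, $i\in\mathbb Z$, form a stationary sequence or are independent.

Two standard pilots suffice for our examples. The *block test*, a median-of-means test, forms $w=\lceil23\log(2/u)\rceil$ disjoint blocks of length $\lfloor l/w\rfloor$. It rejects if at least $3w/4$ block sums are positive or at least $3w/4$ are negative. The *sign test* rejects if $|\sum_j\operatorname{sgn}x_j|\ge\sqrt{2l\log(2/u)}$.

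**Lemma 2.1.** *For homogeneous noise, Assumption (C) holds with the block test if the marginal law has mean zero and finite variance. It holds with the sign test if the marginal law has median zero and, near zero, a density bounded away from zero. Both statements remain true if the columns are multiplied by i.i.d. positive scales.*

*Proof.* See Appendix A. □

**Theorem 2.1.** *Under Assumptions (A)–(C),*
$$R_{opt}\sim mp\,\Pr(J<C/2)\qquad\text{if }C>0,\tag{2.2}$$
$$R_{opt}\sim mp\,\bar\rho\,\sqrt{\frac{\log v}{nI}}\qquad\text{if }C=0.\tag{2.3}$$

*Proof.* Appendix B gives the lower bounds. Appendices D and E show that the rule of Section 3 attains them. □

For independent $N(0,\sigma^2)$ noise these formulas reduce to those of Theorem 2.1 in [8].

### 2.3. Asymptotic Bayes optimality under sparsity

**Definition.** A rule is ABOS in a given model if $R/R_{opt}\to1$.

The usual way of removing an unknown variance does not preserve this property.

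**Proposition 2.1.** *Let the noise be i.i.d. $N(0,\sigma^2)$ and let (A) hold with $C>0$. Every rule that depends on the data only through the $m$ Student statistics satisfies*
$$\liminf R/(mp)\ge\nu\{|\mu|<\sigma\sqrt{e^C-1}\}.$$

*Proof.* See Appendix B. □

**Remark 2.1.** The oracle boundary is $\sigma\sqrt C$, so no such rule is ABOS when $\nu$ has a positive density. The gap reflects the Bahadur slope of the $t$-test [3]. The sparsest exponential scenario simulated in [8] has $\nu=N(0,1)$, $\sigma=1$ and $C=2\log1.3$. There the proposition gives $\liminf R/R_{opt}>1.11$, in line with the deterioration reported for their Figure 5.

## 3. ABOS of a rule that does not know the noise

### 3.1. An FDR controlling rule

Write $n=N+r$ and fix a window radius $k$. A **label** is a statistic $T$ of $N$ rows that depends only on coordinates $-k,\dots,k$ and takes at most $K$ values, where $K\ge2$. For $0<\alpha\le1/2$ put
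$$\gamma=\alpha/K,\qquad \eta=\gamma^4.$$
The **cell rule** has three steps.

1. For $k<i\le m-k$ compute $T_i=T(\theta^iX_1,\dots,\theta^iX_N)$, where $X_j$ is row $j$. The indices sharing a label form a *cell*.
2. For $1\le i\le m$ compute the *flag* $\phi_i=\phi_{r,\eta}(X_{N+1,i},\dots,X_{ni})$. Set $\phi_i=1$ for $i>m$.
3. For a cell $G$ let $Y_h=\sum_{i\in G}\phi_{i+h}$. Call $G$ *confirmed* if
$$Y_0\ge|G|/2\qquad\text{and}\qquad Y_h\le|G|/4\quad\text{for all }1\le h\le|G|/\gamma.\tag{3.1}$$
Reject $H_{0i}$ if $\phi_i=1$ and $i$ belongs to a confirmed cell.

Under strong dependence, a large cell of true nulls can occasionally be flagged as a whole. This is harmless for the FDR but can dominate the risk. The second condition in (3.1) guards against it.

For a set $A$ of labels, consider the fixed rule that rejects when $T_i\in A$. Let $R_1(A)$ and $R_2(A)$ be its expected numbers of false rejections and missed signals. Let $b=\Pr(\phi_i=0\mid\mu_i\ne0)$.

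**Theorem 3.1.**

*(a) Let the means be fixed and the dependence between columns arbitrary. Suppose the last $r$ rows are independent of the first $N$, and each true null is flagged with probability at most $\eta$. Then the cell rule has $\mathrm{FDR}\le2K\eta\le\alpha$.*

*(b) In the model of Section 2.1, suppose (C) holds and $\log(2/\eta)\le\kappa r$. Then $EV\le\alpha(s+1)$.*

*(c) If in addition $p\le\eta$, then*
$$R\le\min_A\{R_2(A)+8R_1(A)\}+9sb+34\alpha(s+1).\tag{3.2}$$

*Proof.* See Appendix C. □

The coefficient one on $R_2(A)$ is what yields ABOS, since missed signals dominate the oracle risk.

### 3.2. The universal rule

The rule has two branches, selected by $m$ and $n$ alone. Under (A) both are well defined for large $m$, and only the first is eventually used when $C>0$.

**Case $\log m>(\log n)^2$.** List all monomials in the variables $\tanh x_i$ as $g_1,g_2,\dots$, so that $g_a$ involves only coordinates $|i|\le a$. Apply the cell rule with
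$$k=1+\big\lceil(\log m/\log n)^{1/3}\big\rceil,\qquad r=\lceil n/k\rceil,\qquad K=4(2n+1)^k,\qquad \alpha=n^{-1/2}.$$
The label of rows $x_1,\dots,x_N$ consists of the $k$ integers
$$\Big\lfloor\sum_{j\le N}g_a(x_j)\Big\rfloor,\qquad 1\le a\le k,$$
and two bits. The first bit is $\phi_{N,\eta}$ and the second is $\phi_{N,m^{-2}}$, both applied to coordinate $0$.

**Case $\log m\le(\log n)^2$.** Here there are enough replicates to search for an efficient score, as in adaptive estimation [22]. We use products of the type familiar from testing by betting [23]. Let
$$\mathcal F=\{g-g\circ\theta:\ g\text{ a polynomial}\}.$$
Every member of this linear space has mean zero under every stationary law. List its members with rational coefficients and supremum norm at most one as $f_1,f_2,\dots$. Insert zeros if necessary so that $f_a$ involves only coordinates $|i|\le a$. With $q=\lceil\log(mn)\rceil$, put
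$$Z_i=\max_{a,c\in\{1,\dots,q\}}\ \sum_{j\le n}\log\big(1+cn^{-1/2}f_a(\theta^iX_j)\big).$$
Call $i$ *strong* if $\phi_{n,(mn)^{-3}}$ rejects on column $i$, and let $\hat s$ be the number of strong indices. Reject all strong indices. Also reject each $i$ with $q<i\le m-q$ for which

* (i) $e^{Z_i}\ge q^2m\sqrt n/(\hat s+1)$;
* (ii) $\phi_{n,q^{-2}}$ rejects on column $i$;
* (iii) no other index within distance $q$ of $i$ is strong.

**Theorem 3.2.** *The universal rule depends only on $m$, $n$ and the pilot tests. It is ABOS in every model satisfying Assumptions (A)–(C). If $C>0$, then (A) and (C) alone imply*
$$EV=o(mp)\qquad\text{and}\qquad\limsup R/(mp)\le\Pr(J\le C/2).$$

*Proof.* Combine the upper bounds of Appendices D and E with the lower bounds of Appendix B. If both branches occur infinitely often, treat the two subsequences separately. □

**Corollary 3.1** (arbitrary stationary noise). *Let (A) hold with $C>0$. The universal rule with the block test is ABOS for every stationary $P$ with mean zero and finite variance, and every $\nu$ with $\nu\{J=C/2\}=0<\nu\{J<C/2\}$.*

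*Proof.* Lemma 2.1 gives (C), and (2.1) is automatic. □

In the next three corollaries, (A) holds and $\nu$ has a positive continuous density.

**Corollary 3.2** (unknown Gaussian dependence). *Let $P$ be any centered stationary Gaussian law with $\sigma_*^2=\operatorname{Var}(\xi_{10}\mid\xi_{1i},\,i\ne0)>0$. The universal rule with the block test is ABOS. Its risk is equivalent to $mp\,\nu(-\sigma_*\sqrt C,\sigma_*\sqrt C)$ if $C>0$, and to $mp\,\bar\rho\,\sigma_*\tau$ if $C=0$.*

*Proof.* Given the other coordinates, coordinate $0$ is normal with variance $\sigma_*^2$. Hence $J(\mu)=\mu^2/(2\sigma_*^2)$, and integration by parts gives $I=\sigma_*^{-2}$. □

For example, $\sigma_*^2=(1-\varrho^2)/(1+\varrho^2)$ for a standardized AR(1) process with correlation $\varrho$. For standardized equicorrelated noise $\sigma_*^2=1-\varrho$. The rule obtains the whole gain in both cases without being told which one holds.

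**Corollary 3.3** (non-normal noise). *The universal rule with the sign test is ABOS for i.i.d. normal, Laplace and Cauchy noise of any scale, for all $C\ge0$.*

*Proof.* At unit scale, $J(\mu)$ equals $\mu^2/2$, $|\mu|+e^{-|\mu|}-1$ and $\log(1+\mu^2/4)$, respectively. The values of $I$ are $1$, $1$ and $1/2$, so (B) holds. □

**Corollary 3.4** (unknown variances). *Let $C>0$. Given i.i.d. scales $\sigma_i$ with an arbitrary law, whose support in $(0,\infty)$ is $\Sigma$, let the $\xi_{ji}$ be independent $N(0,\sigma_i^2)$. The universal rule with the block test is ABOS, and (2.2) holds with*
$$J=\inf_{a\in\Sigma}\Big\{\log\frac a{\sigma_0}+\frac{\sigma_0^2+\mu^2}{2a^2}-\frac12\Big\},$$
*provided $\Pr(J=C/2)=0$.*

*Proof.* Coordinate $0$ of any $Q\in\mathcal Q$ is either $N(0,a^2)$ with $a\in\Sigma$ or singular to Lebesgue measure. So $J$ is at least the displayed infimum. Resampling $\sigma_0$ alone comes arbitrarily close to that infimum with positive probability. This proves the formula and (2.1). Finally $J\le\mu^2/(2\sigma_0^2)$, so $\Pr(J<C/2)>0$. □

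## 4. Discussion

In the framework of [8], ignorance of a stationary noise law costs nothing to first order, even with only a multiple of $\log m$ replicates. The oracle's advantage from knowing the shape of the noise and its dependence can be recovered from the other tests.

The result is asymptotic and pointwise in the noise law. The constants were chosen to keep the proofs short, and the rule as stated is very conservative at realistic sample sizes. Theorem 3.1 holds for any label, so smaller labels suited to an application can be used.

Three extensions remain open: heterogeneous noise when $C=0$, dependence between the signals, and dependence on an unknown graph rather than along a known ordering.

## Appendix A: Proof of Lemma 2.1

Consider the block test and let $\sigma^2$ be the noise variance. The case $\sigma=0$ is trivial. Otherwise, by the central limit theorem, there is $l_0$ such that a sum of at least $l_0$ noise variables is positive with probability at most $0.6$, and likewise negative.

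Take $\kappa=1/(50l_0)$. Since $w\le25\log(2/u)$, the block length is at least $l/(50\log(2/u))\ge l_0$. Hoeffding's inequality bounds the level by $2e^{-2w(0.15)^2}\le u$. If $|\mu|\ge29\sigma\sqrt{\log(2/u)/l}$, Chebyshev's inequality shows that each block sum has the sign of $\mu$ with probability at least $15/16$. The test then fails with probability at most $e^{-2w(3/16)^2}\le u$.

For the sign test, $E\operatorname{sgn}\xi_{10}=0$ and $|E\operatorname{sgn}(\xi_{10}+\mu)|\ge c\min(|\mu|,1)$ for some $c>0$. Hoeffding's inequality gives both error bounds with $B=\sqrt8/c$ and $\kappa=c^2/8$.

For homogeneous noise the outcomes of any pilot test form a stationary sequence. Both tests are scale invariant, so random scales leave this sequence unchanged and only multiply $B$ by $\sigma_0$. □

## Appendix B: Lower bounds and proof of Proposition 2.1

From now on $L=\frac12\log v=n\tau^2/2$. Under (A), $L\asymp\log m$.

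**Lemma B.1.** *Let the noise be homogeneous and $C=0$. Fix $t\ne0$ and a polynomial $g$ with $Pg=0$. For $\lambda\sim\tau$ and $l\sim n$ put $Z=\sum_{j\le l}\log(1+\lambda g(x_j))$. Then $P^le^Z=1$ for large $m$, and uniformly in the rows*
$$Z=\lambda\sum_jg(x_j)-\frac{\lambda^2}2\sum_jg(x_j)^2+o(L).\tag{B.1}$$
*Under $P_{t\tau}^l$, $Z/L\to2tP\partial_0g-Pg^2$ in probability. The supremum of this limit over $g$ is $t^2I$.*

*Proof.* Since $\tau\to0$, the factors $1+\lambda g$ are eventually positive, and each has $P$-mean one. The remainder in (B.1) is $O(n\tau^3)=o(L)$. Taylor's formula gives $P_{t\tau}g=t\tau P\partial_0g+O(\tau^2)$ and $P_{t\tau}g^2=Pg^2+O(\tau)$. So $Z$ has mean $L(2tP\partial_0g-Pg^2+o(1))$ and variance $O(L)$. For the last statement, replace $g$ by $tg$. □

**Reduction to one test.** Let $M_0=E\,P_\omega^n$ and $M_1=E\,P_{\omega,\mu}^n$. Consider the decision of any rule on $H_{0i}$. Integrate out the other means and shift coordinate $i$ to $0$. This gives a randomized test $\psi$ of $M_0$ against $M_1$ with the same error probabilities. Hence
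$$R_{opt}\ge m\min_\psi\{(1-p)M_0\psi+pM_1(1-\psi)\}.\tag{B.2}$$
Let $\psi$ attain the minimum. Comparison with the test that never rejects gives $M_0\psi\le2p$ for large $m$.

We use the inequality behind Stein's lemma. If $Q'\ll Q$ and $\Lambda=\log(dQ'^n/dQ^n)$, then for every $z$
$$Q'^n\psi\le e^zQ^n\psi+Q'^n(\Lambda>z).\tag{B.3}$$

**The case $C>0$.** Fix $d$ and $\delta>0$. Let $\pi(\omega,\mu)$ be the conditional probability that
$$D(P_{\omega,\mu}\|P_{\omega^{(d)}})<C/2-2\delta.$$
Suppose $\pi(\omega,\mu)>0$. For each $\omega^{(d)}$ satisfying this inequality, apply (B.3) with $Q'=P_{\omega,\mu}$, $Q=P_{\omega^{(d)}}$ and $z=n(C/2-\delta)$. The last term tends to zero by the law of large numbers. Averaging over these $\omega^{(d)}$ and using bounded convergence gives
$$P^n_{\omega,\mu}\psi\le\frac{e^{n(C/2-\delta)}E[P^n_{\omega^{(d)}}\psi\mid\omega]}{\pi(\omega,\mu)}+o(1).$$
The numerator has expectation $e^{n(C/2-\delta)}M_0\psi$, which tends to zero because $p=e^{-n(C/2+o(1))}$. Thus $P^n_{\omega,\mu}\psi\to0$ in probability on $\{\pi>0\}$.

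By (2.1), countably many such sets cover $\{J<C/2\}$ up to a null set. Therefore $\liminf M_1(1-\psi)\ge\Pr(J<C/2)$, and (B.2) gives the lower bound in (2.2).

**The case $C=0$.** It suffices to consider subsequences on which the minimum in (B.2) is $O(p\tau)$. Since $p\tau=\sqrt{2L}\,e^{-L}$, we then have $P^n\psi\le e^{-L+o(L)}$.

Fix $t\ne0$ with $t^2I<1$ and put $\Lambda=\log(dP^n_{t\tau}/dP^n)$, which exists for large $m$ by (B). In this paragraph expectations are under $P^n_{t\tau}$. Assumption (B) gives $E\Lambda/L\to t^2I$. For $Z$ as in Lemma B.1 we have $Ee^{Z-\Lambda}\le1$, so $\Lambda\ge Z-\sqrt L$ with probability tending to one. Consequently $\Pr(\Lambda/L>y)\to1$ for every $y<t^2I$. Also $E\Lambda^-\le Ee^{-\Lambda}\le1$. It follows that $E(t^2I-\Lambda/L)^+\to0$. Together with the convergence of the mean, this gives $E|\Lambda/L-t^2I|\to0$.

Now (B.3), with $z=yL$ and $t^2I<y<1$, yields $P^n_{t\tau}\psi\to0$. By Fatou's lemma,
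$$\liminf\frac{M_1(1-\psi)}\tau\ge\liminf\int_{t^2I<1}P^n_{t\tau}(1-\psi)\,\rho(t\tau)\,dt\ge\frac{\bar\rho}{\sqrt I}.$$
This is the lower bound in (2.3).

**Proof of Proposition 2.1.** We may restrict attention to a subsequence with $R\le mp$. Apply the reduction above to an index with the smallest error probability. The resulting test satisfies $P^n\psi\le2p$ and $R\ge mp\,M_1(1-\psi)$, and it is invariant under rescaling of coordinate $0$.

Let $Q$ differ from $P$ only in that coordinate $0$ has variance $\sigma^2+\mu^2$. Then $Q^n\psi=P^n\psi\le2p$, while $D(P_\mu\|Q)=\frac12\log(1+\mu^2/\sigma^2)$. If this divergence is below $C/2$, then (B.3) gives $P_\mu^n\psi\to0$. Integrate over $\mu$. □

## Appendix C: Proof of Theorem 3.1

**(a)** A confirmed cell $G$ produces at least $|G|/2$ rejections. So the false discovery proportion is at most
$$\sum_G\frac2{|G|}\sum_{i\in G:\ \mu_i=0}\phi_i ,$$
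where the outer sum runs over all cells. Given the first $N$ rows, each of its at most $K$ terms has expectation at most $2\eta$.

**(b)** Let $S$ be the number of signals. Let $\phi_i^0$, $i\in\mathbb Z$, be the flags computed from the noise alone. Condition on $\omega$, the means and the first $N$ rows, so that $S$ and the cells are fixed. Note that $\gamma\le1/4$.

A cell with $|G|\le8S$ produces at most $8S\eta$ false rejections in expectation.

Now let $|G|>8S$ and put $Y_h^0=\sum_{i\in G}\phi^0_{i+h}$. We have $\phi_i^0=\phi_i$ at true nulls and $\phi_i^0\le\phi_i$ for $i>m$. Hence $Y_0^0\ge Y_0-S$ and $Y_h^0\le Y_h+S$. With $H=\lfloor|G|/\gamma\rfloor$, confirmation implies the event $E_0$, where
$$E_a=\{Y_a^0>3|G|/8,\ \ Y^0_{a+h}\le3|G|/8\text{ for }1\le h\le H\}.$$

The events $E_0,\dots,E_H$ are disjoint. If the noise flags are stationary, these events are equally likely, so $\Pr(E_0)\le1/(H+1)\le\gamma/|G|$. If the noise flags are independent, Chebyshev's inequality gives
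$$\Pr(E_0)\le\frac{\eta}{(3/8-\eta)^2|G|}\le\frac\gamma{|G|}.$$
In either case the cell produces at most $\gamma$ false rejections in expectation. Summing over the cells gives
$$EV\le K(8\eta s+\gamma)\le\alpha(s+1).$$

**(c)** Fix $A$. Call an index with $T_i\in A$ *good* if it is a flagged signal, and *bad* otherwise. The number $N_{bad}$ of bad indices has expectation at most $R_1(A)+sb$. The expected number of signals that are not good is at most $R_2(A)+sb$. It remains to count the good indices in unconfirmed cells.

Call a cell with label in $A$ *pure* if at most one eighth of its members are bad. The other cells with labels in $A$ contain at most $8N_{bad}$ indices in total. Put
$$z_i=1\{\mu_i\ne0\},\qquad U_h=\sum_{i\le m}z_i\phi_{i+h},\qquad H_*=\Big\lfloor\frac{s+1}{\gamma^2}\Big\rfloor,\qquad U=\max_{1\le h\le H_*}U_h .$$
A pure cell satisfies
$$Y_0\ge7|G|/8,\qquad |G|\le8S/7,\qquad Y_h\le|G|/8+U_h.$$
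Let $s_*=7(s+1)/(8\gamma)$. If $S\le s_*$, all shifts examined in (3.1) for a pure cell are at most $H_*$. The cell is then confirmed unless $|G|<8U$. So the number of good indices that are not rejected is at most
$$8N_{bad}+8KU+S\,1\{S>s_*\}.\tag{C.1}$$
The last term has expectation at most $ES^2/s_*\le8\gamma s/7\le\alpha s$.

To bound $EU$, note that for $1\le h\le H_*$
$$U_h\le\sum_{i\le m-h}z_i\phi^0_{i+h}+\sum_{i\le m-h}z_iz_{i+h}+\sum_{i>m-H_*}z_i,$$
with all sums restricted to $1\le i\le m$. If $H_*$ random variables have means at most $a$ and variances at most $a'$, their maximum has expectation at most $a+\sqrt{H_*a'}$. We treat the three sums in turn.

* Given the noise, the first sum has mean and variance at most $p\sum_{i=1}^m\phi_i^0$, whose expectation is at most $\eta s$. By Jensen's inequality its maximum over $h$ has expectation at most $\eta s+\sqrt{H_*\eta s}$.
* The second sum has mean at most $ps$. Its variance is at most $3ps$, because each term is correlated with at most two others.
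* The third sum does not depend on $h$ and has mean at most $pH_*$.

Since $p\le\eta=\gamma^4$, we obtain
$$EU\le(s+1)\big(2\gamma^4+(1+\sqrt3)\gamma+\gamma^2\big)\le4\gamma(s+1).$$
Inserting this in (C.1) gives $EW\le R_2(A)+8R_1(A)+9sb+33\alpha(s+1)$. Adding (b) proves (3.2). □

## Appendix D: The risk when $\log m>(\log n)^2$

In this range $k\to\infty$, $N\sim n$ and $L\sim\log(1/p)$. Moreover
$$k\log(2/\eta)=O(k^2\log n)=o(\log m).$$
Consequently
$$\frac{\log(2/\eta)}r=o(\tau^2),\qquad \eta p=e^{-(1+o(1))L},\qquad m^{-2}\le\eta p,\qquad p\le\eta,\tag{D.1}$$
the two inequalities holding for large $m$. Since $\tau$ is bounded, all parts of Theorem 3.1 apply. In particular $EV=o(s)$.

Let $A$ be the set of labels whose first bit is one and whose probability under $M_0$ is at most $\eta p$.

Consider a true null $i$. If its window contains no signal, its label lies in $A$ with probability at most $K\eta p$. The window contains a signal with probability at most $2kp$. Independently of this, the first bit of $T_i$ equals one with probability at most $\eta$. Hence
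$$R_1(A)\le(K+2k)\eta s\le\alpha s.$$

Put $\Delta=E\,P^n_{\omega,\mu}(T\notin A)$. Allowing for a second signal in the window and for the $2k$ unlabelled indices,
$$R_2(A)\le s\Delta+2kp(s+1)\le s\Delta+\alpha(s+1).$$
Since $s$ is bounded away from zero, (3.2) gives
$$R/s\le\Delta+9b+O(n^{-1/2}).\tag{D.2}$$
By (C),
$$b\le\eta+\Pr\big(|\mu|<B(\omega)\sqrt{\log(2/\eta)/r}\big).$$
Thus $b=o(1)$ if $C>0$. If $C=0$, then (B) and (D.1) give $b=o(\tau)$. It remains to bound $\Delta$.

**The case $C>0$.** Fix $\mu\ne0$ and an $\omega$ for which (C) holds, and suppose $J(\omega,\mu)>C/2+3\delta$ for some $\delta>0$. The Donsker–Varadhan formula [6, Lemma 6.2.13] states that
$$D(Q'\|Q)=\sup_f\{Q'f-\log Qe^f\},$$
with the supremum over bounded continuous $f$. On $[-\infty,\infty]^{\mathbb Z}$ polynomials suffice, by the Stone–Weierstrass theorem.

So for every $Q\in\mathcal Q$ there is a polynomial $f$ with
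$$P_{\omega,\mu}f=0\qquad\text{and}\qquad Qe^f<e^{-C/2-3\delta}.$$
The inequality persists in a neighborhood of $Q$. By compactness there is a finite set $\mathcal P$ of such polynomials that contains a suitable one for every $Q\in\mathcal Q$.

Let $A'$ be the set of labels attained by some rows with $\min_{f\in\mathcal P}\sum_{j\le N}f(x_j)\ge-\delta N$. The law of large numbers gives $P^n_{\omega,\mu}(T\in A')\to1$.

For large $m$, each $f\in\mathcal P$ is a fixed linear combination of $g_1,\dots,g_k$. The label then determines $\sum_jf(x_j)$ to within a constant $c_0$. So $T\in A'$ implies $\sum_jf(x_j)\ge-\delta N-c_0$ for all $f\in\mathcal P$. Almost every null law $P_{\omega'}$ lies in $\mathcal Q$. Applying Markov's inequality with the polynomial suited to $P_{\omega'}$, and averaging over $\omega'$, we get
$$M_0(T\in A')\le e^{-N(C/2+2\delta)+c_0}\le\eta p$$
for large $m$. Hence every label in $A'$ with first bit one belongs to $A$.

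By (C), the first bit is one with probability tending to one. Therefore $P^n_{\omega,\mu}(T\notin A)\to0$. Dominated convergence gives $\limsup\Delta\le\Pr(J\le C/2)$, and (D.2) gives the asserted bound on $R$.

**The case $C=0$.** Fix $t$ with $t^2I>1$. By Lemma B.1, with $l=N$ and $\lambda=\tau$, there are $g$ and $\delta>0$ such that $Z\ge(1+2\delta)L$ with $P^n_{t\tau}$-probability tending to one. Let $A'$ be the set of labels attained on this event.

By (B.1), the label determines $Z$ to within $o(L)$. Markov's inequality and (D.1) therefore give
$$P^n(T\in A')\le e^{-(1+\delta)L}\le\eta p$$
for large $m$. The first bit is one with probability tending to one, by (C) and (D.1). Thus $P^n_{t\tau}(T\notin A)\to0$.

Since $\log m=o(n)$, Assumption (C) also applies to the second bit. A label with both bits equal to one has null probability at most $m^{-2}\le\eta p$, so it lies in $A$. There is a constant $t_0$ such that, for $|\mu|\ge t_0\tau$, both bits equal one except with probability $\eta+m^{-2}=o(\tau)$. It follows that
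$$\limsup\frac\Delta\tau\le\limsup\int_{-t_0}^{t_0}P^n_{t\tau}(T\notin A)\,\rho(t\tau)\,dt\le\frac{\bar\rho}{\sqrt I}.$$
As $n^{-1/2}=o(\tau)$, (D.2) gives the upper bound in (2.3). □

## Appendix E: The risk when $\log m\le(\log n)^2$

Here $C=0$, so the noise is homogeneous. Also $q\asymp L$, $q=o(\sqrt n)$ and $qp\to0$. Put $u=(mn)^{-3}$. By (C) there is a constant $t_0$ such that a signal with $|\mu|\ge t_0\tau$ fails to be strong with probability at most $u$.

**False rejections.** The event that some true null is strong has probability at most $mu$. It contributes at most $m^2u=o(s\tau)$ to $EV$. Outside this event $\hat s\le S$, and a true null can be rejected only through (i)–(iii).

Suppose a true null $i$ has no signal within distance $q$. Given the means, $e^{Z_i}$ is a maximum of $q^2$ positive variables with mean one. So
$$\Pr\Big(e^{Z_i}\ge\frac{q^2m\sqrt n}{S+1}\ \Big|\ \mu_1,\dots,\mu_m\Big)\le\frac{S+1}{m\sqrt n}.$$
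These indices contribute at most $(s+1)/\sqrt n=o(s\tau)$.

Suppose instead that a true null $i$ lies within distance $q$ of a signal $i'$. Rejection requires that $i'$ is not strong and that (ii) holds. Condition (ii) has probability at most $q^{-2}$ and is independent of $\mu_{i'}$. Splitting according to whether $|\mu_{i'}|\ge t_0\tau$, these indices contribute at most
$$2qs\big(u+q^{-2}\nu([-t_0\tau,t_0\tau])\big)=o(s\tau).$$
Thus $EV=o(s\tau)$.

**The space $\mathcal F$ carries all the information.** For a polynomial $g$ put
$$g^{[d]}=g-\frac1d\sum_{h=d+1}^{2d}g\circ\theta^h .$$
By telescoping, $g^{[d]}\in\mathcal F$. For large $d$ the average does not involve coordinate $0$, so $\partial_0g^{[d]}=\partial_0g$. By the mean ergodic theorem, the average converges in $L^2(P)$ to the conditional expectation of $g$ given the invariant $\sigma$-field. Hence $\lim_dP(g^{[d]})^2\le\operatorname{Var}_Pg$, and therefore
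$$\sup_{g\in\mathcal F}\{2tP\partial_0g-Pg^2\}=t^2I.\tag{E.1}$$

**Missed signals.** Signals with $|\mu_i|\ge t_0\tau$ contribute at most $su=o(s\tau)$ to $EW$. Smaller signals at the $2q$ boundary indices contribute $O(qp\tau)=o(s\tau)$.

Take any other index $i$ and condition on $\mu_i=t\tau$, where $t^2I>1$. The following estimates are uniform in $i$. With probability tending to one, there is no other signal within distance $q$ and (iii) holds. Condition (ii) also holds with probability tending to one, because $\log q=o(L)$.

By (E.1) and rational approximation of the coefficients, there are $a$ and $c_0>0$ such that $g=c_0f_a$ satisfies $2tP\partial_0g-Pg^2>1$. Put $c=\lfloor c_0\sqrt{\log v}\rfloor$. For large $m$ we have $a,c\in\{1,\dots,q\}$, and $\lambda=c/(c_0\sqrt n)\sim\tau$. Lemma B.1 shows that, for some $\delta>0$, $Z_i\ge(1+\delta)L$ with probability tending to one.

Next, $\hat s+1\ge s/q$ with probability tending to one. This is trivial if $s\le q$. If $s>q$, the number of other signals exceeds $s/2$ with probability tending to one, while the expected number of them that are not strong is $O(s\tau)=o(s)$. On the event $\hat s+1\ge s/q$, the logarithm of the threshold in (i) is at most
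$$3\log q+\log(\sqrt n/p)=L+o(L).$$
So (i) holds, and $H_{0i}$ is rejected, with probability tending to one.

Integrating over $|t|\le t_0$ against $\tau\rho(t\tau)\,dt$ gives $\limsup EW/(s\tau)\le\bar\rho/\sqrt I$. This is the upper bound in (2.3), and it completes the proofs of Theorems 2.1 and 3.2. □
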